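# Gaussian smoothing of strongly pseudoconvex cost functions: a dimension threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Random gradient-free methods follow, on average, the gradient of a Gaussian smoothing of the cost function. This paper asks whether the smoothing of a strongly pseudoconvex cost is still pseudoconvex. We consider costs whose gradients are $\beta$-strongly pseudomonotone and $L$-Lipschitz on all of $\mathbb R^m$, $m\ge2$, and show that the answer changes when $L/\beta$ is of order $(m\ln m)^{1/4}$. Below a universal multiple of this value, every smoothing is strongly pseudoconvex, however large the smoothing parameter. At another universal multiple, there is a cost whose smoothing has a non-global local minimizer along a sequence of parameters tending to zero. As an application, we run a known online distributed algorithm with a fixed smoothing parameter and measure its dynamic regret on the smoothed costs. Below the threshold, under standard network assumptions, the expected regret is $O(\sqrt T(1+\Theta_T^\mu))$, where $\Theta_T^\mu$ is the path length of the smoothed minimizers. Above it, the regret can be linear for a single agent with a fixed cost.

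**Keywords** Pseudoconvex optimization · Gaussian smoothing · Random gradient-free method · Online distributed optimization

## 1 Introduction

Random gradient-free methods are used when agents can evaluate their costs but cannot differentiate them [1–3]. Their search direction is an unbiased estimate of the gradient of the Gaussian smoothing $\psi_\mu$ of the cost $\psi$. The convex theory rests on the fact that $\psi_\mu$ is convex whenever $\psi$ is [1].

Online distributed optimization has also been studied for strongly pseudoconvex costs. In [4], exact gradients are used. In [5], Yan, Li, Lu and Xu replace them by a Gaussian multi-point estimator. Their analysis treats $\nabla\psi_\mu-\nabla\psi$ as an error, so $\mu$ must shrink with the horizon. Smoothing errors are likewise carried through the analysis of quasar-convex costs in [6] and strongly quasiconvex costs in [7]. In [8, 9], a benign shape of the smoothed function is taken as a hypothesis. This leaves a basic question about the setting of [5]: *is the function that the algorithm actually descends still pseudoconvex?*

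The closest results come from the heat equation, whose solutions are Gaussian smoothings. In one dimension, unimodality is preserved [10]. In every dimension $m\ge2$, quasi-concavity can be destroyed [11–13]. The properties preserved among $F$-concavities and $F$-convexities, that is, concavity or convexity after a prescribed increasing transformation, are characterized in [13] and [14]. In particular, for $m\ge2$, every $F$-concavity that does not imply log-concavity admits initial data that lose even quasi-concavity [13]. These results suggest a negative answer for all $m\ge2$.

Motivated by [5, 11–14], we show that the answer becomes positive again in high dimension. If $\kappa$ is the condition number of the cost, smoothing preserves strong pseudoconvexity once $m$ exceeds a constant multiple of $\kappa^4/\ln(\mathrm e\kappa)$. This order is optimal, including the logarithm. Compared with [13, 14], no convexifying transformation is prescribed, and the hypothesis weakens as the dimension grows. Compared with [11–13], our counterexample has a condition number of the smallest possible order, and it acquires a non-global local minimizer. To our knowledge, such a threshold has not been identified before.

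Section 2 formulates the problem. Section 3 presents the main results and their proofs, apart from the counterexample, which is constructed in Sect. 4. Section 5 concludes, and the longer lemmas are proved in the Appendix.

**Notations** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a random scalar, vector or matrix $X$, we write $|X|_p=(\mathbb E\|X\|_F^p)^{1/p}$. The vector $\xi$ is standard Gaussian in $\mathbb R^m$, and $\Pi_\Omega$ is the projection onto $\Omega$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

## 2 Problem formulation

### 2.1 Strongly pseudoconvex costs

**Definition 1** [15] A differentiable function $\psi$ is *pseudoconvex* if $\langle\nabla\psi(y),x-y\rangle\ge0$ implies $\psi(x)\ge\psi(y)$. Its gradient is *$\beta$-strongly pseudomonotone* on a convex set $\Omega$ if, for all $x,y\in\Omega$,
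$$\langle\nabla\psi(y),x-y\rangle\ge0\ \Longrightarrow\ \langle\nabla\psi(x),x-y\rangle\ge\beta\|x-y\|^2.\tag{1}$$

If (1) holds, integration shows that its premise implies $\psi(x)-\psi(y)\ge\frac\beta2\|x-y\|^2$. This is *strong pseudoconvexity*.

**Assumption 1** $\nabla\psi$ is $\beta$-strongly pseudomonotone on $\mathbb R^m$, with $\beta>0$.

**Assumption 2** $\nabla\psi$ is $L$-Lipschitz on $\mathbb R^m$.

These conditions are imposed in [5] on the constraint set only. We impose them on $\mathbb R^m$ because the smoothing depends on all values of $\psi$. We denote this class by $\mathcal S_m(\beta,L)$ and call $\kappa=L/\beta\ge1$ the condition number. Its members have convex sublevel sets. The following facts are elementary.

**Lemma 1** *Let $f\in\mathcal S_m(1,\kappa)$.*

*(a) Let $h(s)=\langle\nabla f(x+sv),v\rangle$, with $\|v\|=1$. If $d\ge0$ and $h(0)\ge-d$, then $h(s)\ge s-d$ for $s\ge d$.*

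*(b) $f$ is coercive, has a unique minimizer $z^\circ$, and satisfies $\|\nabla f(x)\|\ge\|x-z^\circ\|$.*

*(c) Wherever $\nabla^2f(x)$ exists, $w^{\rm T}\nabla^2f(x)w\ge\|w\|^2$ for all $w\perp\nabla f(x)$.*

**Proof** If $h(d)<0$, then $h(d')<0$ for some $d'>d$, and (1) in direction $-v$ gives $h(0)\le-d'$, a contradiction. Hence $h(d)\ge0$, and (1) gives (a). Taking $x=0$ and $d=\|\nabla f(0)\|$ gives coercivity, and (1) with $y=z^\circ$ gives the rest of (b). For (c), take $v=w/\|w\|$ and $d=0$ in (a). □

### 2.2 Gaussian smoothing

For $\mu>0$, the smoothed cost is
$$\psi_\mu(z)=\mathbb E\,\psi(z+\mu\xi).\tag{2}$$
It is infinitely differentiable and inherits Assumption 2. The problem is to decide when it inherits pseudoconvexity. The failure we exhibit has the following form.

**Definition 2** A *trap* of a continuous function $F$ is a nonempty bounded open set $U$ such that
$$\inf_{\mathbb R^m}F<\min_{\overline U}F<\min_{\partial U}F.$$

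A function with a trap has a non-global local minimizer and a disconnected sublevel set. It is therefore neither pseudoconvex nor quasiconvex.

We use three published facts about the Gaussian measure.

**Lemma 2** *(a) (Poincaré inequality and concentration [16].) If $u$ is $\Lambda$-Lipschitz, then $\operatorname{Var}u(\xi)\le\Lambda^2$ and $\mathbb P\{|u-\mathbb Eu|\ge r\}\le2\mathrm e^{-r^2/(2\Lambda^2)}$. Hence $|u-\mathbb Eu|_p\le C\sqrt p\,\Lambda$ for $p\ge1$.*

*(b) (Integration by parts and Meyer's inequality [17, Sects. 1.3 and 1.5].) For a Lipschitz vector field $V$, put $\delta V=\langle\xi,V(\xi)\rangle-\operatorname{div}V(\xi)$. Then $\mathbb E\langle\nabla u,V\rangle=\mathbb E[u\,\delta V]$ for locally Lipschitz $u$ with polynomially bounded gradient. For $1<p<\infty$,*
$$|\delta V|_p\le C_p\big(|V|_p+|\nabla V|_p\big),\tag{3}$$
*where $C_p$ depends only on $p$.*

*(c) (Anderson's inequality [18].) If $u$ is even, is bounded below and has convex sublevel sets, then $\mathbb Eu(y+\xi)\ge\mathbb Eu(\xi)$ for every $y$.*

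### 2.3 Online distributed gradient-free algorithm

Consider $n$ agents with local costs $\psi_i^t$, fixed in advance, and let $\psi^t=\sum_i\psi_i^t$. With the matrix $P=I/2$ and a common smoothing parameter, the algorithm of [5] reads
$$\begin{cases}z_i(t+1)=\Pi_\Omega\big(v_i(t)-\alpha(t)\hat g_i(t)\big),\qquad v_i(t)=\sum_jw_{ij}(t)z_j(t),\\[1mm]\hat g_i(t)=\dfrac1{Q_i}\displaystyle\sum_{q=1}^{Q_i}\frac{\psi_i^t(z_i(t)+\mu\xi_{iq}(t))-\psi_i^t(z_i(t))}\mu\,\xi_{iq}(t).\end{cases}\tag{4}$$
Here $z_i(0)\in\Omega$, $\alpha(t)=\alpha_0/\sqrt{t+1}$, and the $\xi_{iq}(t)$ are independent standard Gaussian vectors.

**Assumption 3** The set $\Omega$ is nonempty, compact and convex. Each $\psi^t$ belongs to $\mathcal S_m(\beta,L)$. Each $\nabla\psi_i^t$ is $L_1$-Lipschitz on $\mathbb R^m$ and bounded by $L_0$ on $\Omega$. The matrices $W(t)=(w_{ij}(t))$ are doubly stochastic, and for some $D>0$, $\rho\in(0,1)$ and all $t>k$,
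$$\big|[W(t-1)\cdots W(k)]_{ij}-1/n\big|\le D\rho^{t-k}.$$

The value $\psi_\mu^t(z_i(t))$ is the mean global cost at the random points that agent $i$ queries. For fixed $\mu$, we therefore measure performance by
$$\mathcal R_i^\mu(T)=\sum_{t=0}^T\big[\psi_\mu^t(z_i(t))-\psi_\mu^t(z_\mu^*(t))\big],\qquad\Theta_T^\mu=\sum_{t=0}^T\|z_\mu^*(t+1)-z_\mu^*(t)\|,\tag{5}$$
where $z_\mu^*(t)$ minimizes $\psi_\mu^t$ on $\Omega$.

## 3 Main results

**Theorem 1** *There is a universal constant $K$ with the following property. Let $\psi\in\mathcal S_m(\beta,L)$ have minimizer $z^\circ$, let $\mu>0$, and let $\Omega\subseteq\mathbb R^m$ be nonempty and convex. If*
$$m_\Omega:=m+\frac{\operatorname{dist}(z^\circ,\Omega)^2}{\mu^2}\ \ge\ \frac{K^2\kappa^4}{\ln(\mathrm e\kappa)},\tag{6}$$
*then $\nabla\psi_\mu$ is $\beta'$-strongly pseudomonotone on $\Omega$, where*
$$\beta'=\beta\min\Big\{\frac12,\frac{\sqrt{m_\Omega}}{512\kappa^2}\Big\}\ge\frac\beta{2\sqrt{\ln(\mathrm e\kappa)}}.\tag{7}$$
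*In particular, if $m\ge K^2\kappa^4/\ln(\mathrm e\kappa)$, then $\psi_\mu$ is strongly pseudoconvex on $\mathbb R^m$ for every $\mu>0$.*

**Theorem 2** *For every $m\ge2$, there exist $\theta\in(0,1)$ and $\psi\in\mathcal S_m(\beta,L)$ with $L/\beta\le C(m\ln m)^{1/4}$ such that $\psi_\mu$ has a trap for every $\mu=\theta^j$, $j\in\mathbb Z$.*

Let $\kappa^*(m)$ be the supremum of the $\kappa\ge1$ for which all smoothings of all members of $\mathcal S_m(1,\kappa)$ are pseudoconvex.

**Corollary 1** *For all $m\ge2$,*
$$c\,(m\ln m)^{1/4}\le\kappa^*(m)\le C\,(m\ln m)^{1/4}.\tag{8}$$

For a large condition number there are thus three regimes. Pseudoconvexity survives for $m=1$, can fail for $2\le m\le c\kappa^4/\ln\kappa$, and survives again for $m\ge C\kappa^4/\ln\kappa$. The first regime is classical: if $f\in\mathcal S_1(1,\kappa)$ has minimizer $0$, then $\mathrm e^{x^2/2}f_1'(x)$ is a positive multiple of $\int f'(y)\mathrm e^{xy-y^2/2}\,\mathrm dy$, which increases strictly in $x$.

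The same threshold governs algorithm (4).

**Theorem 3** *(a) Under Assumption 3, if $m\ge K^2\kappa^4/\ln(\mathrm e\kappa)$, then for all fixed $\mu,\alpha_0>0$ and every agent $i$,*
$$\mathbb E\,\mathcal R_i^\mu(T)\le C_1\sqrt{T+1}\,(1+\Theta_T^\mu).$$
*Here $C_1$ depends only on $m,n,\mu,\alpha_0$, the diameter of $\Omega$ and the constants in Assumption 3.*

*(b) Let $n=1$, let $\psi^t\equiv\psi$ be the cost in Theorem 2, and let $\mu=\theta^j$. There are a ball $\Omega$ and an initial state such that, for all sufficiently small $\alpha_0$, $\mathbb E\,\mathcal R_1^\mu(T)$ grows linearly in $T$, although one may take $\Theta_T^\mu=0$.*

Part (b) does not conflict with [5], where $\mu$ decreases with $T$ and regret is measured on the original costs.

The proof of Theorem 1 rests on the next lemma. In high dimension, $\nabla f(x+\xi)$ has length at least of order $\sqrt m$, while its component in any fixed direction fluctuates only by $O(\kappa)$. A direction tangent to a level set of $f_1$ is therefore nearly tangent to most of the level sets being averaged.

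**Lemma 3** *There is a universal $K\ge256$ with the following property. Let $f\in\mathcal S_m(1,\kappa)$ have minimizer $0$, and suppose that*
$$R:=\sqrt{m+\|x\|^2}\ge K\kappa^2/\sqrt{\ln(\mathrm e\kappa)}.$$
*If $\|v\|=1$ and $|\langle\nabla f_1(x),v\rangle|\le R/(64\kappa)$, then $v^{\rm T}\nabla^2f_1(x)v\ge1/2$.*

**Proof** See the Appendix. □

**Proof of Theorem 1** Let $f(x)=\psi(z^\circ+\mu x)/(\beta\mu^2)$. Then $f\in\mathcal S_m(1,\kappa)$ and $\psi_\mu(z^\circ+\mu x)=\beta\mu^2f_1(x)$. Take a segment $x+sv$, $s\ge0$, in $(\Omega-z^\circ)/\mu$, with $\|v\|=1$. Put $b(s)=\langle\nabla f_1(x+sv),v\rangle$ and assume $b(0)\ge0$. We must show that $b(s)\ge(\beta'/\beta)s$.

Let $b_0=\sqrt{m_\Omega}/(64\kappa)$. By Lemma 3, $b'\ge1/2$ wherever $|b|\le b_0$. Hence
$$b(s)\ge\min\{s/2,b_0\}.$$
This gives the claim for $s\le8\kappa$.

For $s\ge8\kappa$, let $h_s=\langle\nabla f(x+\xi+sv),v\rangle$, which has mean $b(s)$ and variance at most $\kappa^2$. By Chebyshev's inequality, the events $\{h_0\ge-2\kappa\}$ and $\{h_s\le b(s)+2\kappa\}$ each have probability at least $3/4$, so they intersect. On the first event, Lemma 1(a) gives $h_s\ge s-2\kappa$. Thus $b(s)\ge s-4\kappa\ge s/2$.

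The inequality in (7) follows from (6) and $K\ge256$. □

Theorem 2 is proved in Sect. 4.

**Proof of Corollary 1** The upper bound is Theorem 2. Members of $\mathcal S_m(1,1)$ satisfy $\nabla f(x)=x-z^\circ$, so $\kappa^*(m)\ge1$. Now suppose $1\le\kappa^4\le c^4m\ln m$. For small $c$, this forces $m\ge K^4$. If $\kappa^4\le\sqrt m$, then $\kappa^4\le m/K^2$. Otherwise $\ln(\mathrm e\kappa)\ge\frac18\ln m$, so $\kappa^4/\ln(\mathrm e\kappa)\le8c^4m\le m/K^2$. Theorem 1 applies in both cases. □

**Proof of Theorem 3** In this proof, $C$ may depend on the problem data but not on $t$ or $T$. Given the past, $\hat g_i(t)$ has mean $\nabla(\psi_i^t)_\mu(z_i(t))$. It has bounded moments of every order, since each summand in (4) has norm at most $L_0\|\xi_{iq}\|^2+\mu L_1\|\xi_{iq}\|^3/2$.

(a) For $z\in\Omega$, let $\Delta_t(z)=\langle\nabla\psi_\mu^t(z),z-z_\mu^*(t)\rangle$. First-order optimality and Theorem 1 give $\Delta_t(z)\ge\beta'\|z-z_\mu^*(t)\|^2$. Since $\nabla\psi_\mu^t$ is $L$-Lipschitz,
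$$\psi_\mu^t(z)-\psi_\mu^t(z_\mu^*(t))\le\Big(1+\frac L{2\beta'}\Big)\Delta_t(z).\tag{9}$$

The remaining steps follow the consensus argument of [4, 5]. Let $\bar z(t)$ be the average state and $d_t=\sum_i\mathbb E\|z_i(t)-\bar z(t)\|$. Since $\|z_i(t+1)-v_i(t)\|\le\alpha(t)\|\hat g_i(t)\|$, unrolling (4) gives
$$d_t\le C\rho^t+C\sum_{k<t}\rho^{t-1-k}\alpha(k),\qquad\text{so}\qquad\sum_{t\le T}d_t\le C\sqrt{T+1}.$$
Let $O_t=\sum_i\mathbb E\|z_i(t)-z_\mu^*(t)\|^2$. Expand $\|z_i(t+1)-z_\mu^*(t)\|^2$ using nonexpansiveness of $\Pi_\Omega$, and sum over $i$ using double stochasticity. Replacing $z_i(t)$ and $v_i(t)$ by $\bar z(t)$ in the expected cross term costs at most $Cd_t$. Hence
$$2\,\mathbb E\Delta_t(\bar z(t))\le\frac{O_t-O_{t+1}+C\|z_\mu^*(t+1)-z_\mu^*(t)\|}{\alpha(t)}+C\alpha(t)+Cd_t.$$
As $O_t$ is bounded and $1/\alpha(t)$ increases, the right side sums to at most $C\sqrt{T+1}(1+\Theta_T^\mu)$. Apply (9) at $\bar z(t)$, and pass to $z_i(t)$ at a further cost of $Cd_t$.

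(b) Let $U$ be a trap of $F=\psi_\mu$, and let the ball $\Omega$ contain $\overline U$ and a global minimizer of $F$. Start at a minimizer $z_0$ of $F$ on $\overline U$. By Sard's theorem and compactness, there are numbers
$$F(z_0)<c_1<c_2<\min_{\partial U}F$$
such that $\|\nabla F\|$ is bounded away from zero on $\overline U\cap\{c_1\le F\le c_2\}$. The set $U'=U\cap\{F<c_2\}$ has distance $d>0$ from the complement of $U$.

Put $\omega=\max\{F-c_1,0\}$. Define $\Lambda=\omega^3$ on $U$ and $\Lambda=(c_2-c_1)^3$ elsewhere. For $z\in U'$ and every $u$,
$$\Lambda(\Pi_\Omega(z-u))\le\Lambda(z)-3\omega(z)^2\langle\nabla F(z),u\rangle+C\omega(z)\|u\|^2+C\|u\|^3.$$
For $\|u\|<d$ this is Taylor's formula, because $\omega^3$ has a locally Lipschitz Hessian. For $\|u\|\ge d$ it holds after enlarging $C$, because $\Lambda$ is bounded.

Take $u=\alpha(t)\hat g_1(t)$. While the state is in $U'$, the conditional expected increase of $\Lambda$ is at most
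$$-3\alpha(t)\omega^2\|\nabla F\|^2+C\alpha(t)^2\omega+C\alpha(t)^3\le C'\alpha(t)^3,$$
with $C'$ independent of $\alpha_0$. Now $\Lambda(z_0)=0$, and $\Lambda\ge(c_2-c_1)^3$ outside $U'$. Stopping at the first exit bounds the probability of ever leaving $U'$ by
$$C'\alpha_0^3(c_2-c_1)^{-3}\sum_{t\ge0}(t+1)^{-3/2}.$$
This is at most $1/2$ for small $\alpha_0$. Therefore $\mathbb E\,\mathcal R_1^\mu(T)\ge\frac12(T+1)(F(z_0)-\min F)$. □

## 4 An explicit example

This section proves Theorem 2. Write $x=(s,y)\in\mathbb R\times\mathbb R^{m-1}$, $r=\|y\|$ and $\xi=(\xi_1,\eta)$. Our examples satisfy $f(\theta x)=\theta^2f(x)$, and hence $f_{\theta\mu}(\theta x)=\theta^2f_\mu(x)$. It therefore suffices to find a trap of $f_1$.

**Lemma 4** *Let $f\in\mathcal S_m(\beta,L)$ be even in $y$, and put $\phi(s)=f_1(s,0)$. If $\min_{s\le s_0}\phi$ and $\min_{s\ge s_0}\phi$ are distinct and both smaller than $\phi(s_0)$, then $f_1$ has a trap.*

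**Proof** Lemma 2(c), applied in the variable $y$, gives $f_1(s,y)\ge\phi(s)$. Of the half-spaces $\{s<s_0\}$ and $\{s>s_0\}$, choose the one with the larger minimum. Its intersection with $\{f_1<\phi(s_0)\}$ is bounded by coercivity, and it is a trap. □

### 4.1 Large dimensions

Here $o(\cdot)$ refers to $m\to\infty$, and the constants in $O(\cdot)$ are universal. Set
$$R=\mathbb E\|\eta\|,\quad\nu=\operatorname{Var}\|\eta\|,\quad\tau=4\sqrt{\ln m},\quad\lambda=\sqrt{R\tau},\quad\theta=1/m.$$
The chi distribution satisfies $R\sim\sqrt m$ and $\nu\to1/2$. Also $\lambda\le2(m\ln m)^{1/4}$.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Fix a smooth even convex $\Gamma$ with $\Gamma=0$ on $[-1,1]$, $\Gamma''\ge1$ on $[2,3]$, and $\Gamma''=0$ on $[4,\infty)$. Define
$$a(r)=\lambda\,\chi\Big(\frac{r-R}\tau\Big)\Big[(r-R)-\frac{(r-R)^2-\nu}\tau\Big].$$
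Then $a^{(k)}=O(\lambda\tau^{1-k})$ for $0\le k\le3$. In particular, $|\partial_s^2(\chi(s/\tau)\,s\,a(r))|\le A\lambda$ for a universal $A$. For $\epsilon\in\{0,1\}$, put
$$\gamma(s)=(A+1)\lambda\tau^2\,\Gamma(s/\tau),\qquad q(s,r)=\frac{2a'(r)}R\int_0^s\big(u\,a(r)+\gamma(u)\big)\,\mathrm du,$$
$$p(x)=\chi\Big(\frac s\tau\Big)\Big[s\,a(r)+q(s,r)+\epsilon s\,\chi\Big(\frac{r-R}\tau\Big)\Big],$$
and
$$f(x)=\tfrac12\|x\|^2+\sum_{j\in\mathbb Z}\theta^{2j}\big[\gamma(\theta^{-j}s)+p(\theta^{-j}x)\big].\tag{10}$$

The term $s\,a(r)$ tilts the level sets near $r=R$, where the Gaussian mass lies. The term $q$ keeps them convex, and $\gamma$ absorbs the cutoff in $s$. The term with $\epsilon$ only breaks a possible tie between two minima.

**Lemma 5** *For large $m$ and both values of $\epsilon$, $f\in\mathcal S_m(1/2,C\lambda)$ and $\nabla f(0)=0$. On the set $\{|s|\le\tau,\ |r-R|\le\tau\}$, uniformly,*
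$$\partial_sf=s\,(1+2aa'/R)+a+\epsilon+o(1).\tag{11}$$

**Proof** See the Appendix. □

Let $Z=\|\eta\|-R$. By Lemma 2(a), each moment of $Z$ is bounded uniformly in $m$, and the event
$$\mathcal E=\{|\xi_1|\le\tau/2,\ |Z|\le\tau/2\}$$
has probability at least $1-4m^{-2}$. For $|s|\le\tau/2$, formula (11) applies on $\mathcal E$ at $(s+\xi_1,\eta)$, with $a$ and $a'$ equal to
$$a_0=\lambda\Big(Z-\frac{Z^2-\nu}\tau\Big),\qquad a_1=\lambda\Big(1-\frac{2Z}\tau\Big).$$
Both $\partial_sf(s+\xi_1,\eta)$ and the polynomial $(s+\xi_1)(1+2a_0a_1/R)+a_0+\epsilon$ have $L^2$ norm $O(\lambda\sqrt m)=o(m)$. By the Cauchy–Schwarz inequality, their contributions outside $\mathcal E$ are $o(1)$. Moreover, $\mathbb Ea_0=0$ and
$$\frac2R\,\mathbb E[a_0a_1]=2\tau\Big(-\frac{2\nu}\tau+\frac{2\,\mathbb EZ^3}{\tau^2}\Big)=-2+o(1).$$
Consequently, uniformly for $|s|\le\tau/2$,
$$\phi'(s)=-(1+o(1))s+\epsilon+o(1).$$
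It follows that $\phi(\pm\tau/2)-\phi(0)=-(1+o(1))\tau^2/8<0$. Thus the minima of $\phi$ on both half-lines are smaller than $\phi(0)$.

Changing $\epsilon$ from $0$ to $1$ adds to $f$ a nonzero continuous function that is odd in $s$ and nonnegative for $s>0$. This strictly raises $\phi$ on $(0,\infty)$ and strictly lowers it on $(-\infty,0)$. The two minima are therefore distinct for at least one value of $\epsilon$. Lemma 4 now proves Theorem 2 for all $m$ above a universal $m_0$.

### 4.2 The remaining dimensions

For $2\le m\le m_0$, any finite condition number suffices, since the constant in Theorem 2 can be enlarged. In the spirit of [12], we superpose nested level sets that respond differently to smoothing.

Let $k(x)=\|x\|^2-\frac14s\|x\|$. Away from the origin, the Hessian of $s\|x\|$ has operator norm at most $3$. Hence $k$ is strongly convex, $k\in\mathcal S_m(1,3)$, and $k\ge\frac34\|x\|^2$. The strictly convex function $\bar k(s)=\mathbb Ek(s,\eta)$ has $\bar k'(0)=-\mathbb E\|\eta\|/4<0$, so its minimizer $s_1$ is positive.

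Put $s_0=s_1/2$ and $d=s_0^2/2$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,d/2]$ and to $1$ on $[d,\infty)$. Then $\mathbb E\zeta(k(s,\eta))$ equals $1$ for $s\ge s_0$ and is less than $1$ at $s=0$. For a large fixed $w$, the function $\varphi(s)=\bar k(s)+w\,\mathbb E\zeta(k(s,\eta))$ therefore satisfies
$$\varphi(0)<\min_{s\ge s_0}\varphi(s)<\varphi(s_0).\tag{12}$$

For $0<\theta\le1/2$, define
$$\Phi(u)=u+w\sum_{j\in\mathbb Z}\theta^{2j}\zeta(\theta^{-2j}u),\qquad f(s,y)=\Phi(k(\theta s,y)).$$
The derivatives of the summands have disjoint supports. Thus $\Phi'\ge1$, and $\Phi'(u)$ and $u\Phi''(u)$ are bounded on $(0,\infty)$, uniformly in $\theta$. Since $\|\nabla k\|^2\le12k$, the gradient $\Phi'(k)\nabla k$ of $\Phi\circ k$ is Lipschitz, with a constant $L'$ independent of $\theta$. It satisfies (1) with modulus $1$ because $\Phi'\ge1$. Hence $f\in\mathcal S_m(\theta^2,L')$, and $f(\theta x)=\theta^2f(x)$.

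As $\theta\to0$, we have $\Phi(u)\to u+w\zeta(u)$. Dominated convergence and the uniform bound on $\Phi'$ give
$$\phi(s/\theta)=\mathbb E\,\Phi(k(s+\theta\xi_1,\eta))\longrightarrow\varphi(s)$$
locally uniformly. Also $\phi(s/\theta)\ge\frac34s^2$. So (12) holds for $\phi(\cdot/\theta)$ when $\theta$ is small, and Lemma 4 completes the proof of Theorem 2. □

## 5 Conclusions

For costs with a strongly pseudomonotone Lipschitz gradient on $\mathbb R^m$, $m\ge2$, Gaussian smoothing preserves pseudoconvexity up to a condition number of order $(m\ln m)^{1/4}$, and this order cannot be improved. Below the threshold, the random gradient-free algorithm tracks the smoothed problem for any fixed smoothing parameter. Above it, smoothing can itself create a local minimum that holds the algorithm. We have not optimized the constants, and we do not know whether the factor $\sqrt{\ln(\mathrm e\kappa)}$ lost in (7) near the threshold is necessary.

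## Appendix

### Proof of Lemma 3

Let $\ell=\ln(\mathrm e\kappa)\in[1,\kappa]$ and $\varepsilon=2/K$. Regard the following as functions of $\xi$:
$$g=\nabla f(x+\xi),\quad H=\nabla^2f(x+\xi),\quad h=\langle g,v\rangle,\quad h'=v^{\rm T}Hv.$$
The matrix $H$ exists and is symmetric almost everywhere. Put $b=\mathbb Eh$, $\tilde h=h-b$ and $G=\mathbb E\|g\|$. We must prove that $\mathbb Eh'\ge1/2$. Suppose, to the contrary, that $\mathbb Eh'<1/2$.

Lemmas 1(b) and 2(a) give $G^2\ge R^2-\kappa^2$. Since $R\ge K\kappa^{3/2}$, we have $G\ge R/2$. Therefore
$$\frac{\kappa^2}G\le\varepsilon\sqrt\ell,\qquad\frac{\kappa^3}{G^2}\le\varepsilon^2,\qquad\frac{\kappa|b|}G\le\frac1{32},\qquad\sqrt m\le2G,\qquad\kappa\le G.\tag{13}$$

*Step 1: a pointwise inequality.* Let $V=g/\max\{\|g\|,G/2\}^2$. The map $g\mapsto V$ is $4/G^2$-Lipschitz. Thus $V$ is $4\kappa/G^2$-Lipschitz in $\xi$, and
$$\|V\|\le2/G,\qquad\|\nabla V\|_F\le4\|H\|_F/G^2.\tag{14}$$
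If $\|g\|\ge G/2$, then $w=v-hV$ is orthogonal to $g$, and $\|w\|^2=1-h^2\|V\|^2$. Since $\nabla h=Hv$, Lemma 1(c) yields
$$h'\ge1+2h\langle\nabla h,V\rangle-8\kappa h^2/G^2.$$
If $\|g\|<G/2$, then $\|hV\|\le1$, so $h'\ge1+2h\langle\nabla h,V\rangle-4\kappa$. In both cases,
$$h'\ge1+\langle\nabla(\tilde h^2),V\rangle-X,\qquad X=\frac{4\kappa|b|}G+\frac{8\kappa h^2}{G^2}+4\kappa\mathbf 1_{\{\|g\|<G/2\}}.\tag{15}$$
We have $\mathbb Eh^2\le b^2+\kappa^2$ and $\mathbb P\{\|g\|<G/2\}\le4\kappa^2/G^2$. Hence (13) gives
$$\mathbb EX\le\tfrac18+\tfrac1{128}+24\varepsilon^2\le\tfrac14.$$
A contradiction will follow once we show that $I=\mathbb E\langle\nabla(\tilde h^2),V\rangle$ satisfies $|I|\le1/4$.

The direct estimate is $\mathbb E|\langle\nabla(\tilde h^2),V\rangle|\le4\kappa^2/G$. It already suffices when $R\ge32\kappa^2$, and the remaining steps gain the logarithm. In general, it shows through (15) that the negative part of $h'$ has mean at most $4\sqrt\ell+1/4$. Since $\mathbb Eh'<1/2$,
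$$\mathbb E|h'|\le9\sqrt\ell.\tag{16}$$

*Step 2: averaging along $v$.* Write $\xi=sv+\eta$ with $\eta\perp v$. Let $\tau=\sqrt\ell/2$ and
$$a(\eta)=\frac1{2\tau}\int_{-\tau}^\tau\tilde h(uv+\eta)\,\mathrm du=\frac{f(x+\tau v+\eta)-f(x-\tau v+\eta)}{2\tau}-b.$$
The first expression shows that $a$ is $\kappa$-Lipschitz. The second shows that $\nabla a$ is $(\kappa/\tau)$-Lipschitz.

Let $J_s$ be the smallest interval containing $s$ and $[-\tau,\tau]$. Then, almost surely,
$$|\tilde h-a|\le\int_{J_s}|h'(uv+\eta)|\,\mathrm du.$$
For every $u$, the Gaussian tail bound gives $\mathbb P\{u\in J_s\}\le\mathrm e^{(\tau^2-u^2)/2}$. By Fubini's theorem and (16),
$$\mathbb E|\tilde h-a|\le\sqrt{2\pi}\,\mathrm e^{\tau^2/2}\,\mathbb E|h'|\le C\kappa^{1/8}\sqrt\ell\le C\kappa^{1/4}.\tag{17}$$
In particular, $|\mathbb Ea|\le C\kappa^{1/4}$, and Lemma 2(a) gives $|a|_{10}+|\tilde h|_{10}\le C\kappa$. Split $I=I_1+I_2$, where
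$$I_1=\mathbb E\langle\nabla(a^2),V\rangle,\qquad I_2=\mathbb E\langle\nabla(\tilde h^2-a^2),V\rangle.$$

*Step 3: the term $I_1$.* The function $Y=\langle\nabla a,V\rangle$ is bounded by $2\kappa/G$. Its Lipschitz constant is at most $2\kappa/(\tau G)+4\kappa^2/G^2$. By Lemma 2(a) and (13),
$$|I_1|\le2|\mathbb Ea|\,|\mathbb EY|+2\sqrt{\operatorname{Var}a\,\operatorname{Var}Y}\le C\Big(\frac{\kappa^{5/4}}G+\frac{\kappa^2}{\tau G}+\frac{\kappa^3}{G^2}\Big)\le C\varepsilon.$$

*Step 4: the term $I_2$.* By Lemma 1(c), $H$ has at most one negative eigenvalue. Hence
$$\|H\|_F^2\le\kappa(\operatorname{tr}H+2\kappa).$$
Since $\operatorname{tr}H=\langle\xi,g\rangle-\delta g$, inequalities (3) and (13) give
$$|\operatorname{tr}H|_4\le|\xi|_8|g|_8+C\big(|g|_4+\kappa\sqrt m\big)\le C\sqrt m\,(G+\kappa)\le CG^2.$$
Thus $|H|_8\le C\sqrt\kappa\,G$. Applying (3) again, with (14), yields $|\delta V|_8\le C\sqrt\kappa/G$.

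Integration by parts gives $I_2=\mathbb E[(\tilde h^2-a^2)\,\delta V]$. Moreover,
$$|\tilde h^2-a^2|\le|\tilde h-a|^{3/4}\big(|\tilde h|+|a|\big)^{5/4}.$$
By Hölder's inequality with exponents $4/3,8,8$ and by (17),
$$|I_2|\le C\kappa^{3/16}\kappa^{5/4}\frac{\sqrt\kappa}G=C\kappa^{-1/16}\frac{\kappa^2}G\le C\varepsilon\kappa^{-1/16}\sqrt\ell\le C\varepsilon.$$
For a sufficiently large universal $K$, we obtain $|I|\le1/4$. Taking expectations in (15) gives $\mathbb Eh'\ge1/2$, a contradiction. □

### Proof of Lemma 5

*Step 1: size estimates.* The function $p$ is supported in
$$S=\{|s|\le3\tau,\ |r-R|\le3\tau\}.$$
Since $\lambda^2/R=\tau$, the derivatives of $q$ of order $k\le2$ are $O(\tau^{4-k})$ on $S$. Hence $|\gamma'|+\|\nabla p\|\le M:=C\lambda\tau$, while $\gamma''$ and the operator norm of $\nabla^2p$ are $O(\lambda)$. Note that $\lambda$ and $M$ are $m^{1/4+o(1)}$, so
$$M/R=o(1),\qquad\lambda M^2/R^2=o(1),\qquad\theta M=o(1).\tag{18}$$

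The series (10) converges locally in $C^1$. The sets $\theta^jS$ are pairwise disjoint, and so are the supports of the functions $\gamma''(\theta^{-j}\cdot)$. Thus $\nabla f$ is $O(\lambda)$-Lipschitz, $\nabla f(0)=0$, and $f$ is smooth off the hyperplane $s=0$.

On $N=\{x:\operatorname{dist}(x,S)\le4M\}$, we have
$$f=F(s,r):=\tfrac12(s^2+r^2)+\gamma(s)+\tilde\gamma(s)+p,\qquad\tilde\gamma(s)=\sum_{j\ge1}\theta^{2j}\gamma(\theta^{-j}s).$$
Here $\tilde\gamma$ is convex and $|\tilde\gamma'|\le2\theta M=o(1)$. This proves (11). It also shows that, on $N$,
$$\nabla f=x+O(M),\quad F_s=O(M),\quad F_r=R+O(M),\quad\|\nabla f\|=R+O(M).\tag{19}$$

*Step 2: curvature of the level sets.* We claim that, on $N\setminus\{s=0\}$,
$$w^{\rm T}\nabla^2f\,w\ge(1-o(1))\|w\|^2\qquad\text{for all }w\perp\nabla f.\tag{20}$$
Outside $S$, we have $\nabla^2f\succeq I$. On $S$, the Hessian is the direct sum of the $2\times2$ Hessian of $F$ and $(F_r/r)I_{m-2}$, where $F_r/r=1+o(1)$. It suffices to consider $w=(1,-F_s/F_r)$, for which $\|w\|=1+o(1)$. By (18) and (19),
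$$w^{\rm T}\nabla^2F\,w=F_{ss}-\frac{2F_sF_{sr}}R+o(1).\tag{21}$$

If $|s|\le2\tau$, then
$$F_{ss}\ge1+\frac{2a'(a+\gamma')}R,\qquad F_s=a+\gamma'+O(\tau^3),\qquad F_{sr}=a'+O(\tau^2).$$
The leading terms in (21) cancel, up to an error $O(\lambda\tau^3/R)=o(1)$. So (21) is at least $1-o(1)$.

If $2\tau\le|s|\le3\tau$, the choice of $A$ gives $F_{ss}\ge\lambda-O(\tau^2)$, whereas $F_sF_{sr}/R=O(\tau^2)$. This proves (20).

*Step 3: strong pseudomonotonicity.* Let
$$k(x)=\tfrac12\|x\|^2+\sum_j\theta^{2j}\gamma(\theta^{-j}s).$$
This function is $1$-strongly convex, and $\|\nabla f(x)-\nabla k(x)\|\le2M\|x\|/R$. Hence, along any line with unit direction $v$, the function $h(\sigma)=\langle\nabla f(x+\sigma v),v\rangle$ tends to $-\infty$ as $\sigma\to-\infty$. Every point with $h\ge0$ therefore lies at or after a zero of $h$. So it suffices to show that $h(0)=0$ implies $h(\sigma_1)\ge\sigma_1/2$ for $\sigma_1>0$.

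This is clear for lines inside $\{s=0\}$, where $f=\frac12\|y\|^2$. It is also clear if the segment $0\le\sigma\le\sigma_1$ meets no set $\theta^jS$, since then $\nabla f=\nabla k$ on it. Otherwise, by self-similarity, we may assume that the segment meets $S$ but no $\theta^jS$ with $j<0$. Then $\|\nabla f-\nabla k\|\le M$ on it, so $h(\sigma_1)\ge\sigma_1-2M$. This settles the case $\sigma_1\ge4M$.

If $\sigma_1<4M$, the segment lies in $N$, and (19) gives $h=O(M)$ along it. Write $g=\nabla f$ and apply (20) to $w=v-hg/\|g\|^2$. By (18), at all but at most one point of the segment,
$$\|g\|^2\frac{\mathrm d}{\mathrm d\sigma}\frac h{\|g\|^2}=h'-\frac{2h\,v^{\rm T}\nabla^2f\,g}{\|g\|^2}\ge1-o(1).$$
Since $\|g\|=(1+o(1))R$ along the segment, integration gives $h(\sigma_1)\ge(1-o(1))\sigma_1\ge\sigma_1/2$. □
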